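# On the Implicit Bias of K-FAC at Zero Initialization: A Square-Root Law in Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the last layer of a network starts at zero, the first step of K-FAC points to the neural network Gaussian process (NNGP) solution. We determine what happens afterwards. We consider an infinitely wide two-layer network with a smooth nonlinear activation and a scalar output. It is trained on the full-batch squared loss, with small damping, on a large number $n$ of well-conditioned inputs in dimension $d\ge n$. The learning rates are normalized so that both layers have the same fixed effective rate $\eta\in(0,1)$. We prove that K-FAC fits the training data exactly, while its predictor converges to $\sqrt\eta$ times the NNGP predictor plus a function whose Lipschitz constant does not grow with $n$. For activations such as tanh and isotropic test inputs, this remainder is negligible. The network then classifies almost every test input as the NNGP does, at every step, although its feature kernel changes by order one. We also show that small learning rates do not freeze the features, and give a bound to this effect for the undamped K-FAC flow at any depth.

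## 1 Introduction

K-FAC (Martens & Grosse, 2015) preconditions the gradient of each layer by the inverse covariances of its forward and backward signals. Ishikawa & Karakida (2024) derived its maximal update parameterization (μP) and noticed a peculiarity of the common practice of initializing the last layer at zero. The first step sets this layer to a multiple of the NNGP solution (Lee et al., 2018). In their large-batch experiments, the accuracy then stayed near that of the NNGP. They suggested that the parameters have difficulty leaving this solution, particularly at small learning rates.

What does K-FAC actually converge to from there? The first step cannot tell us. With learning rate $\eta$, it fits only a fraction $\eta$ of the labels. It also leaves backward signals of size $\eta$, which the next step inverts, so the learning rate cancels from the second update of the hidden layer. The remaining dynamics is nonlinear however small $\eta$ is.

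We solve this dynamics for two-layer networks under the assumptions of Section 3.2: infinite width, smooth activation, many well-conditioned inputs, fixed layer-wise effective rates, and small damping. Our contributions are the following.

- We prove that the entire discrete trajectory follows a recursion for two scalars, with errors controlled uniformly in time. For equal effective rates $\eta$, the readout converges to $\sqrt\eta$ times the NNGP readout to leading order, and the feature kernel acquires a spike along the labels (Section 4.1).
- For tanh-like activations and test inputs uniform on the sphere, the test predictor is $\sqrt\eta$ times the NNGP predictor to leading order. The hidden layer memorizes the remaining fraction $1-\sqrt\eta$ of each label. Thus the NNGP accuracy persists at every fixed rate in $(0,1)$, even though the network leaves the NNGP solution (Section 4.2).
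- We show that a smaller rate makes the features move farther. Without damping, we also show that the layer-wise normalization is needed, and that the K-FAC flow at any depth must change the kernel by a power of $1/\eta$ in order to fit the data (Section 4.3).

## 2 Related Work

**Second-order optimization in wide networks.** The closest work is Section 4.3 of Ishikawa & Karakida (2024), which computes the first step and studies later steps experimentally. Zhang et al. (2019) and Karakida & Osawa (2020) analyzed K-FAC in the lazy regime. We borrow their observation that an undamped layer changes the training outputs isotropically. Linearization does not give our result, because at a zero readout it freezes the hidden layer. Arbel et al. (2023) proved convergence of the mean-field Gauss–Newton flow from a nearly optimal readout. They also found empirically that the step size affects feature learning from a zero readout. Wadia et al. (2021) showed that second-order methods can discard information needed for generalization.

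**Solvable dynamics and spiked kernels.** Natural gradient dynamics has been solved in linear networks (Bernacchia et al., 2018; Huh, 2020; Sabanayagam & Lucey, 2026). The conservation of ratios between layers, which produces our square root, appears in Huh's analysis of such networks. Zhang et al. (2025) studied a stylized K-FAC for linear representation learning and single-index models. Label-aligned kernel spikes are known for gradient descent (Ba et al., 2022; Bordelon & Pehlevan, 2022; Wang et al., 2024). We know of no earlier result that identifies the limit of K-FAC from a zero readout in a nonlinear network.

## 3 Preliminaries

We consider
$$f(x)=\frac1M\sum_{k=1}^M a_k\,\phi(w_k\cdot x),\qquad w_k\sim\mathcal N(0,I_d)\ \text{independently},\qquad a_k=0\ \text{initially}.$$
The first layer $W_1$ has rows $w_k^\top$, and $W_2=a^\top/M$. The inputs are the columns of $X\in\mathbb R^{d\times n}$, the labels are $y\in\mathbb R^n$, and $\Sigma=X^\top X$. The residual is $\chi=y-f(X)$. We write $|\cdot|$ for Euclidean and operator norms and $\circ$ for the entrywise product.

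### 3.1 K-FAC with rescaled damping

For a matrix $\Gamma$, put $\Gamma_\rho=\Gamma+\rho\,(\operatorname{tr}\Gamma)I$. This is the rescaled damping of Ishikawa & Karakida (2024). Let the $n$ columns of $h_{l-1}$ be the inputs of layer $l$, and those of $\delta_l$ the derivatives of $f$ with respect to its preactivations. K-FAC updates both layers simultaneously by
$$\Delta W_l=\eta_l'\,(\delta_l\delta_l^\top)_\rho^{-1}\,\delta_l\operatorname{diag}(\chi)\,h_{l-1}^\top\,(h_{l-1}h_{l-1}^\top)_\rho^{-1}. \tag{1}$$
We use pseudo-inverses for singular factors. In particular, $W_1$ does not move in the first step, where $\delta_1=0$.

Since $\delta_2\delta_2^\top=n$, we define the *effective rates*
$$\eta_1=\eta_1',\qquad \eta_2=\frac{\eta_2'}{n(1+\rho)}.$$
Without damping, and with invertible Gram matrices, layer $l$ changes the training outputs by $\eta_l\chi$ to first order. The choice $\eta_1=\eta_2$ is the isotropic situation of Karakida & Osawa (2020), where all layers contribute equally.

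### 3.2 Infinite-width limit and assumptions

At infinite width, a neuron $(a_t,w_t)$ is a function of its initial weight $w\sim\mathcal N(0,I_d)$, and $f_t(x)=\mathbb E[a_t\phi(w_t\cdot x)]$. From now on, $h_t$ denotes the feature vector of this neuron at step $t$. Define
$$u_t=X^\top w_t,\quad h_t=\phi(u_t),\quad D_t=a_t\phi'(u_t),\quad K_t=\mathbb E[h_th_t^\top],\quad G_t=\mathbb E[D_tD_t^\top].$$
The push-through identity turns (1) into
$$a_{t+1}=a_t+\eta_2\,\chi_t\cdot (K_t)_\rho^{-1}h_t,\qquad w_{t+1}=w_t+\eta_1X\Sigma_\rho^{-1}\big(\chi_t\circ (G_t)_\rho^{-1}D_t\big), \tag{2}$$
with $a_0=0$ and $w_1=w_0=w$. Appendix B.4 shows that the finite network converges to (2) at each step as $M\to\infty$.

With $K=K_0$, the NNGP readout, its squared norm, and the NNGP predictor are
$$a_*=y\cdot K^{-1}h_0,\qquad R=\mathbb E a_*^2=y\cdot K^{-1}y,\qquad f_*(x)=\mathbb E[a_*\phi(w\cdot x)].$$

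**Assumption 3.1.** The activation $\phi\in C^3$ is not affine, its first three derivatives are bounded, and $\phi'\ne0$ almost everywhere.

**Assumption 3.2.** For a constant $\Lambda\ge1$, the inputs have unit norm and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. The labels satisfy $|y_i|\le1$ and have empirical variance at least $1/\Lambda$.

**Assumption 3.3.** The rates $\eta_1,\eta_2\in(0,1)$ are fixed, and $0\le\rho\le n^{-3/2}$.

Assumption 3.1 covers tanh, erf, softplus, GELU and SiLU. The input condition in Assumption 3.2 holds with high probability for uniform points on the sphere when $n/d$ is bounded away from one from below. The labels may depend arbitrarily on the inputs. Since $\rho$ does not depend on the width, every positive $\rho$ in Assumption 3.3 is a valid damping in the sense of Ishikawa & Karakida (2024).

Constants $c,C,n_0$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\phi,\Lambda,\eta_1,\eta_2$ unless stated otherwise. We write $\|F\|_r=(\mathbb E|F|^r)^{1/r}$. We will see that $R=\Theta(n)$.

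## 4 Implicit Bias of K-FAC at Zero Initialization

### 4.1 The square-root law

Define $p_1=\eta_2$, $q_1=1$, and
$$p_{t+1}=(1-\eta_2)p_t+\frac{\eta_2}{q_t},\qquad q_{t+1}=(1-\eta_1)q_t+\frac{\eta_1}{p_t}. \tag{3}$$

**Theorem 4.1 (Trajectory from a zero readout).** *Under Assumptions 3.1–3.3, there are constants $C,n_0$ and $\theta\in(0,1)$ such that, for all $n\ge n_0$ and all $t\ge1$, the matrices $K_t,G_t$ are invertible and the following hold.*

*(a) $|f_t(X)-p_tq_t\,y|\le C\theta^t$.*

*(b) $\|a_t-p_ta_*\|_2\le C$, whereas $\|a_*\|_2=\Theta(\sqrt n)$.*

*(c) With $\bar K_t=K+(q_t^2-1)\,yy^\top/R$,*
$$(1-Cn^{-1/2})\bar K_t\preceq K_t\preceq(1+Cn^{-1/2})\bar K_t .$$
*Moreover, $\|u_t-u_0\|_2=\sigma|q_t-1|+O(n^{-1/2})$, where $\sigma=\Theta(1)$ depends only on $\phi,X,y$.*

*(d) The function $f_t-p_tf_*$ is $C$-Lipschitz on the unit ball of $\mathbb R^d$.*

*The pair $(a_t,w_t)$ converges in $L^2$, its limit fits the data exactly, and (b)–(d) hold at $t=\infty$. If $\eta_1=\eta_2=\eta$, then*
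$$p_\infty=\sqrt\eta,\qquad q_\infty=1/\sqrt\eta .$$

**Table 1: Leading-order state of the network for $\eta_1=\eta_2=\eta$.**

| | After the first step | At convergence |
|---|---|---|
| Readout | $\eta\,a_*$ | $\sqrt\eta\,a_*$ |
| Training outputs | $\eta\,y$ | $y$ |
| Test outputs (Corollary 4.2) | $\eta f_*$ | $\sqrt\eta\,f_*$ |
| Feature kernel | $K$ | $K+(1/\eta-1)\,yy^\top/R$ |

*Sketch of the derivation.* The full proof is in Appendix A. After the first step the readout has norm of order $\sqrt n$, so each preactivation needs to move only by order $n^{-1/2}$. These small moves add up coherently along the labels. In operator norm,
$$h_t\approx h_0+(q_t-1)\,a_*\,y/R .$$
The minimum-norm interpolating readout for these features is $a_*/q_t$. Hence the readout stays parallel to $a_*$, and (2) closes on (3). For equal rates, $p_t$ and $q_t$ are multiplied by the same factor at each step. Their ratio stays equal to $\eta$ while their product tends to one.

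The main difficulty is that the backward Gram matrix is not a small perturbation of its leading-order form, and K-FAC inverts it at every step. We keep it invertible by an anti-concentration argument.

### 4.2 Prediction on test samples

At the training points, the remainder $f_\infty-\sqrt\eta f_*$ equals $(1-\sqrt\eta)y_i$. It nevertheless has almost no effect on new inputs.

**Corollary 4.2 (NNGP accuracy at every step).** *In the setting of Theorem 4.1, suppose that $\phi$ is odd and $\mathbb E\phi'(\nu)\neq0$ for $\nu\sim\mathcal N(0,1)$. Let $x$ be uniform on the unit sphere. For $n\ge n_0$ and all $1\le t\le\infty$,*
$$\mathbb E_x\big(f_t(x)-p_tf_*(x)\big)^2\le\frac Cd,\qquad \mathbb E_xf_*(x)^2=\Theta\Big(\frac nd\Big),$$
$$\mathbb P_x\big(\operatorname{sign}f_t(x)\ne\operatorname{sign}f_*(x)\big)\le Cn^{-1/3}.$$

In classification, the test accuracy therefore reaches the NNGP value in one step and stays there, up to $O(n^{-1/3})$, while the training loss goes to zero. In regression, the learning rate leaves a permanent shrinkage. For example, $\eta=1/4$ gives an exact interpolant whose test predictions are, to leading order, half those of the NNGP.

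### 4.3 Role of the learning rate

For equal rates, Theorem 4.1(c) gives a final displacement of the preactivations proportional to $\eta^{-1/2}-1$. It increases as $\eta$ decreases. What keeps each preactivation close to its initial value is the number of samples. The next statement makes this explicit. Write $m_t=\|u_t-u_0\|_2/\sqrt n$ for the displacement per sample.

**Proposition 4.3 (First move of the hidden layer).** *Suppose Assumptions 3.1 and 3.2 hold and $\rho=0$. Let $\eta_1>0$ and $\eta_2\in(0,1)$ be arbitrary. From a zero readout,*
$$m_2=\frac{\eta_1(1-\eta_2)}{\eta_2}\,\frac{\sigma}{\sqrt n}.$$
*From the μP readout $a_0\sim\mathcal N(0,1)$, independent of $w$, the hidden layer moves in the first step and $m_1=\Theta(\eta_1)$. Here the implicit constants, and the bounds on $\sigma$, depend only on $\phi$ and $\Lambda$.*

With equal effective rates, the zero readout thus reduces the first move by a factor of order $\sqrt n$. With a single nominal rate $\eta_1'=\eta_2'$, we instead have $\eta_1=n\eta_2$. The second step then throws the preactivations a distance of order $(1-\eta_2)\sqrt n$ per sample, however small the rate is. This is why Theorem 4.1 uses layer-wise rates.

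One side of the square-root law holds at any depth and finite width, in continuous time. Consider an $L$-layer fully connected network, $L\ge2$, with a $C^1$ activation, no biases and a scalar linear readout $W_L$. In the notation of Section 3.1, the undamped flow with equal effective rates is
$$\dot W_l=\delta_l(\delta_l^\top\delta_l)^{-1}\operatorname{diag}(\chi)(h_{l-1}^\top h_{l-1})^{-1}h_{l-1}^\top\quad(l<L),\qquad \dot W_L=\chi^\top(H^\top H)^{-1}H^\top, \tag{4}$$
where $H=h_{L-1}$ has $M$ rows. Put $R(t)=y\cdot(H^\top H/M)^{-1}y$.

**Proposition 4.4 (Any depth).** *Let $y\ne0$ and $\eta\in(0,1)$. Start (4) where the first step ends, at $W_L=\eta\,y^\top(H^\top H)^{-1}H^\top$. As long as the solution exists and its Gram matrices are invertible,*
$$f(X)=\tau y,\qquad \tau=1-(1-\eta)e^{-Lt},\qquad R(t)\le(\eta/\tau)^{2-2/L}R(0).$$
*If $|\phi|\le1$ and $\eta^{2-2/L}R(0)<\max_iy_i^2$, no such solution exists for all $t\geq0$.*

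For $L=2$, Theorem 4.1(c) gives $y\cdot K_\infty^{-1}y=\eta R\,(1+O(n^{-1/2}))$, so the discrete algorithm attains this bound asymptotically. When $R(0)=\Theta(n)$ and $\eta$ is below a constant multiple of $1/n$, the two-layer tanh flow breaks down before it fits the data.

## 5 Conclusion

In the two-layer setting studied here, the bias of K-FAC towards the NNGP is a bias of its test predictions. The parameters leave the NNGP solution, but the movement of the hidden layer only memorizes part of each label. With equal effective rates, the part that generalizes is $\sqrt\eta$ times the NNGP predictor.

**Limitation and future direction.** Theorem 4.1 requires $d\ge n$, a scalar output, full batches and small damping. Its constants depend on the rates, so it does not cover rates that vanish with $n$. It also does not cover the multi-class convolutional experiments of Ishikawa & Karakida (2024), and we report no experiments of our own. For deeper networks we have only the one-sided bound of Proposition 4.4. Identifying their limiting predictor remains open.

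# Appendices

## A Derivation of the Square-Root Law

Section A.1 treats the scalar recursion and a perturbation bound. Section A.2 collects estimates at initialization. Section A.3 propagates them through all steps, and Section A.4 concludes.

### A.1 Notation and elementary facts

Put $\varepsilon=n^{-1/2}$ and $z=u_0\sim\mathcal N(0,\Sigma)$. For a random vector $F$, define the weak norms
$$[F]_r=\sup_{|v|=1}\|v\cdot F\|_r,\qquad [F]=[F]_2 .$$
If $\Gamma=\mathbb E[FF^\top]\succeq cI$, the *dual* $F^\sharp=\Gamma^{-1}F$ satisfies $\mathbb E[FF^{\sharp\top}]=I$ and $[F^\sharp]\le C$. For deterministic $v$, we have $\|v\circ F\|_2\le|v|\,[F]$.

We use the Gaussian Poincaré inequality in $L^r$ (Pisier, 1986): $\|Y-\mathbb EY\|_r\le C_r\|\nabla Y\|_r$ for a $C^1$ function $Y$ of a standard Gaussian vector and $r\ge2$. It also holds for functions of $z$, with an extra factor $\sqrt\Lambda$.

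**Lemma A.1.** *Put $g_t=1-p_tq_t$ and $\gamma_t=1-\eta_2-\eta_1p_{t+1}/p_t$. Then $g_{t+1}=\gamma_tg_t$ and $\gamma_t\to1-\eta_1-\eta_2$. The sequences $p_t,q_t$ have positive limits with product one. If $\eta_1=\eta_2=\eta$, then $p_t/q_t=\eta$.*

*Proof.* By (3), $p_t$ and $q_t$ are positive, and $\tau_{t+1}=p_{t+1}q_{t+1}$ is an average of $\tau_t$, $1$ and $1/\tau_t$ with fixed positive weights. Thus $|\log\tau_t|$ strictly decreases unless $\tau_t=1$, and continuity gives $\tau_t\to1$. Also,
$$p_{t+1}-p_t=\eta_2g_t/q_t,\qquad q_{t+1}-q_t=\eta_1g_t/p_t. \tag{S.1}$$
This gives $g_{t+1}=\gamma_tg_t$, together with $p_{t+1}/p_t=1+\eta_2g_t/\tau_t$ and $q_{t+1}/q_t=1+\eta_1g_t/\tau_t$. Hence $\gamma_t\to1-\eta_1-\eta_2\in(-1,1)$ and $g_t$ decays geometrically. The remaining claims follow from the two ratios. ∎

Fix $|1-\eta_1-\eta_2|<\theta_0<\theta<1$. Then $|g_t|\le C\theta_0^t$ and $c\le p_t,q_t\le C$.

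The next lemma is a version of Wedin's (1973) bound for pseudo-inverses.

**Lemma A.2.** *If $F$ and $\bar F$ have Gram matrices $\Gamma,\bar\Gamma\succeq cI$, then*
$$[F^\sharp-\bar F^\sharp]\le C[F-\bar F],\qquad \|F^\sharp-\bar F^\sharp\|_2\le C\|F-\bar F\|_2 .$$

*Proof.* Put $\Delta=F-\bar F$ and $U=\bar\Gamma^{-1/2}\bar F$, so that $[U]=1$. Since $\Gamma-\bar\Gamma=\mathbb E[F\Delta^\top]+\mathbb E[\Delta\bar F^\top]$,
$$F^\sharp-\bar F^\sharp=\Gamma^{-1}\Delta-\mathbb E[F^\sharp\Delta^\top]\bar F^\sharp-\Gamma^{-1}\mathbb E[\Delta U^\top]U .$$
For any random vector $A$, the matrix $\mathbb E[A\Delta^\top]$ has operator norm at most $[A][\Delta]$ and Frobenius norm at most $[A]\|\Delta\|_2$. For a matrix $N$, we have $[NA]\le|N|[A]$ and $\|NA\|_2\le\|N\|_{\rm F}[A]$. Both bounds follow. ∎

### A.2 Estimates at initialization

Write $z=\Lambda^{-1/2}\nu+z'$, where $\nu\sim\mathcal N(0,I_n)$ and $z'\sim\mathcal N(0,\Sigma-I/\Lambda)$ are independent.

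**Lemma A.3.** *For $v,v'\in\mathbb R^n$ and $Z=v\cdot\phi(z)+v'\cdot\phi'(z)$,*
$$\operatorname{Var}Z\ge c(|v|^2+|v'|^2),\qquad \|Z-\mathbb EZ\|_r\le C_r(|v|+|v'|).$$

*Proof.* The upper bound is the Poincaré inequality. Given $z'$, the coordinates of $z$ are independent. Therefore
$$\operatorname{Var}Z\ge\mathbb E\operatorname{Var}(Z\mid z')=\sum_i(v_i,v_i')\,\Gamma\,(v_i,v'_i)^\top,$$
where $\Gamma$ is the expected conditional covariance of $(\phi(z_1),\phi'(z_1))$. It depends only on $\phi$ and $\Lambda$. If it were singular, a nontrivial combination of $\phi$ and $\phi'$ would be constant. Then $\phi$ would be affine or of the form $A+Be^{ku}$ with $Bk\ne0$. Assumption 3.1 excludes both cases. ∎

In particular, $K\succeq cI$ and $R\le Cn$. Let $v$ be the centered label vector. Then $v\cdot\phi(z)$ has mean zero, so $|v|^4=(y\cdot v)^2\le R\,(v\cdot Kv)\le CR|v|^2$. Hence $R=\Theta(n)$.

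Dividing both $y$ and $a_t$ by $\sqrt R$ preserves (2). We do so for the rest of Appendix A, keeping the symbols $\chi_t,D_t,G_t$ for the rescaled quantities. Write
$$s=y/\sqrt R,\qquad b_t=a_t/\sqrt R,\qquad \beta=K^{-1}s,\qquad b_*=\beta\cdot\phi(z).$$
Then
$$|s|_\infty\le C\varepsilon,\qquad |s|,|\beta|=\Theta(1),\qquad \beta\cdot s=1,\qquad \|b_*\|_2=1,\qquad \|b_*\|_r\le C_r .$$

**Lemma A.4.** *As $\delta\to0$, $\mathbb P(|b_*|\le\delta)\to0$, uniformly over data satisfying Assumption 3.2.*

*Proof.* Fix $T>0$ and put $m=|\beta|_\infty$. By Markov's inequality, the indices with $|z_i'|\le T$ carry at least half of $|\beta|^2$, except with probability $2/T^2$. On this event and given $z'$, the variable $b_*$ is a sum of independent terms. Their total variance is at least $c_T>0$, and their third absolute central moments sum to at most $Cm$. The Berry–Esseen theorem gives
$$\mathbb P(|b_*|\le\delta)\le2/T^2+C_T(\delta+m).$$
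This suffices when $m\le m_0$, after choosing $T$ large and then $m_0$ small.

If $m>m_0$, choose $i$ with $|\beta_i|=m$. Given the other coordinates, $z_i$ is Gaussian with variance at least $1/\Lambda$. Hence
$$\mathbb P(|b_*|\le\delta)\le T^{-2}+\sqrt\Lambda\,\sup_A\operatorname{Leb}\{|u|\le T:|\phi(u)-A|\le\delta/m_0\}.$$
Since $\phi'\ne0$ almost everywhere, the image under $\phi$ of Lebesgue measure on $[-T,T]$ has no atoms. The supremum therefore tends to zero with $\delta$. ∎

The next lemma keeps the backward Gram matrix invertible. It requires no bound on the coefficient $m$.

**Lemma A.5.** *There are $\delta_0,c_0>0$ with the following property. Suppose $\|b-b_*\|_2\le\delta_0$. Suppose also that for every unit vector $v$ there is $m\in\mathbb R$ with*
$$\|v\cdot F-v\cdot\phi'(z)-mb_*\|_2\le\delta_0 .$$
*Then $\mathbb E[b^2FF^\top]\succeq c_0I$.*

*Proof.* Let $Z=v\cdot\phi'(z)+m\beta\cdot\phi(z)$. Lemma A.3 gives $\|Z\|_2\ge c(1+|m|)$ and $\|Z\|_4\le C\|Z\|_2$. By the Paley–Zygmund inequality, $\mathbb P(|Z|\ge c_1)\ge c_2$ for constants $c_1,c_2>0$.

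By Lemma A.4, choose $\delta$ with $\mathbb P(|b_*|\le\delta)\le c_2/4$. For small $\delta_0$, Chebyshev's inequality bounds the probabilities of $|b-b_*|>\delta/2$ and of $|v\cdot F-Z|>c_1/2$ by $c_2/4$ each. Thus $|b\,v\cdot F|\ge\delta c_1/4$ with probability at least $c_2/4$. ∎

**Lemma A.6.** *Suppose $\|b\|_2\ge c$, $\|b\|_8+\|u-z\|_8\le C$, and $G=\mathbb E[b^2\phi'(u)\phi'(u)^\top]\succeq cI$. Then $[G^{-1}\phi'(u)]_8\le C'$.*

*Proof.* For a unit vector $v$, put $Y=v\cdot G^{-1}\phi'(u)$ and $m=\mathbb E[v\cdot G^{-1}\phi'(z)]$. Lemma A.3 and the Lipschitz continuity of $\phi'$ give $\|Y-m\|_8\le C'$. Since $\|bY\|_2^2=v\cdot G^{-1}v\le C'$,
$$|m|\,\|b\|_2\le\|bY\|_2+\|b\|_4\|Y-m\|_4\le C'. \qquad ∎$$

Define
$$G_*=\mathbb E[b_*^2\phi'(z)\phi'(z)^\top],\qquad \xi=G_*^{-1}\phi'(z),\qquad \zeta=b_*\,s\circ\xi,\qquad \sigma=\|\zeta\|_2 .$$
Lemmas A.5 and A.6 give $G_*\succeq cI$ and $[\xi]_8\le C$. Also, $|\xi|\le C\sqrt n$ pointwise. Consequently,
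$$|\zeta|\le C|b_*|,\qquad [\zeta]_4\le C\varepsilon,\qquad \|\zeta\circ\zeta\|_2^2=\sum_i\|\zeta_i\|_4^4\le C\varepsilon^2. \tag{S.2}$$
Moreover, $\sigma^2=\sum_is_i^2(G_*^{-1})_{ii}=\Theta(1)$, because $(G_*^{-1})_{ii}\ge1/(G_*)_{ii}\ge c$.

**Lemma A.7.** *For bounded $\lambda\in\mathbb R$,*
$$[\phi(z+\lambda\zeta)-\phi(z)-\lambda b_*s]\le C\varepsilon .$$
*For every unit vector $v$, there is also $m\in\mathbb R$ with*
$$\|v\cdot(\phi'(z+\lambda\zeta)-\phi'(z))-mb_*\|_2\le C\varepsilon .$$

*Proof.* Let $\psi\in\{\phi,\phi'\}$ and $Y=\sum_iv_is_i\psi'(z_i)\xi_i$. By Taylor's formula and (S.2),
$$\|v\cdot(\psi(z+\lambda\zeta)-\psi(z))-\lambda b_*Y\|_2\le C\varepsilon .$$
The gradient
$$\nabla_zY=v\circ s\circ\psi''(z)\circ\xi+\phi''(z)\circ G_*^{-1}\big(v\circ s\circ\psi'(z)\big)$$
has $L^4$ norm at most $C\varepsilon$. Hence $\|Y-\mathbb EY\|_4\le C\varepsilon$, and we may replace $Y$ by $\mathbb EY$ above. This proves the second claim.

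For $\psi=\phi$, the identity $\mathbb E[b_*^2\phi'(z)\xi^\top]=I$ gives $\mathbb E[b_*^2Y]=v\cdot s$. Therefore $|\mathbb EY-v\cdot s|=|\mathbb E[b_*^2(Y-\mathbb EY)]|\le C\varepsilon$, which proves the first claim. ∎

### A.3 Induction over the steps

Define the normalized errors
$$E_t=\frac{\|b_t-p_tb_*\|_2+\|u_t-z-(q_t-1)\zeta\|_2}{\varepsilon},\qquad V_t=\frac{|\chi_t-g_ts|}{\varepsilon},\qquad N_t=1+E_t+\theta^{-t}V_t .$$
We show that $N_t$ is bounded.

For $\Gamma\succeq cI$ with $\operatorname{tr}\Gamma\le Cn$, Assumption 3.3 gives
$$T_\Gamma:=I-\Gamma\Gamma_\rho^{-1},\qquad 0\preceq T_\Gamma\preceq I,\qquad |T_\Gamma|\le C\varepsilon. \tag{S.3}$$
The first step yields $u_1=z$, $b_1=\eta_2\,s\cdot(I-T_K)h_0^\sharp$ and $\chi_1=s-\eta_2(I-T_K)s$. Hence $N_1\le C$.

Suppose that $N_k\le B$ for $1\le k\le t$, where $B$ is chosen in Step 5. We take $n\ge n_0(B)$, with a threshold independent of $t$. Constants $C_B$ may depend on $B$, while $c$ and $C$ do not. The hypothesis gives
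$$|\chi_k|\le C\theta^k,\qquad |\chi_k|_\infty\le C\varepsilon(|g_k|+V_k),\qquad \|b_k\|_2=\Theta(1),\qquad \|u_k-z\|_2\le C. \tag{S.4}$$

**Step 1: Gram matrices.** Put
$$\bar h_k=\phi(z)+(q_k-1)b_*s=S_k\phi(z),\qquad S_k=I+(q_k-1)s\beta^\top .$$
The inverse $S_k^{-1}=I-(1-1/q_k)s\beta^\top$ is bounded, and $S_k^{-1}s=s/q_k$. Hence
$$\mathbb E[\bar h_k\bar h_k^\top]=S_kKS_k^\top=\bar K_k\succeq cI,\qquad s\cdot\bar h_k^\sharp=b_*/q_k. \tag{S.5}$$
Lemma A.7 and the Lipschitz continuity of $\phi$ give
$$[h_k-\bar h_k]\le C\varepsilon(1+E_k). \tag{S.6}$$
Thus $K_k\succeq cI$. By the second part of Lemma A.7, Lemma A.5 applies to $b=b_k/p_k$ and $F=\phi'(u_k)$. Thus $G_k\succeq cI$.

By (S.4), both traces are at most $Cn$. So (S.3) applies to $K_k$, $G_k$ and $\Sigma$, and the increments are
$$\Delta b_k=\eta_2\,\chi_k\cdot(I-T_{K_k})h_k^\sharp,\qquad \Delta u_k=\eta_1(I-T_\Sigma)\big(\chi_k\circ(I-T_{G_k})D_k^\sharp\big). \tag{S.7}$$
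In particular, $\|\Delta b_k\|_2+\|\Delta u_k\|_2\le C|\chi_k|$.

**Step 2: Higher moments.** Since $|D_k|\le C\sqrt n\,|b_k|$, equations (S.4) and (S.7) give $|\Delta u_k|\le C_B\theta^k|b_k|$ pointwise.

Next, $\Delta b_k=\alpha\cdot\phi(u_k)$ for a deterministic vector with $|\alpha|\le C\theta^k$. Hence
$$|\Delta b_k-\alpha\cdot\phi(z)|\le C\theta^k|u_k-z| .$$
Since $\|\Delta b_k\|_2\le C\theta^k$, we get $\|\alpha\cdot\phi(z)\|_2\le C\theta^k$. Lemma A.3 upgrades this to $\|\alpha\cdot\phi(z)\|_{16}\le C\theta^k$.

It follows that $1+\|b_k\|_{16}+\|u_k-z\|_{16}$ grows by a factor of at most $1+C_B\theta^k$ per step. It is at most $C$ for $k=1$, and so at most $C_B$ for $k=t$.

The two errors in $E_t$ therefore have $L^2$ norm at most $\varepsilon B$ and $L^{16}$ norm at most $C_B$. By Hölder's inequality, their $L^8$ norms are at most one for $n\ge n_0(B)$. Together with Lemma A.6, this gives bounds independent of $B$:
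$$\|b_t\|_8+\|u_t-z\|_8\le C,\qquad [D_t^\sharp]_4\le C. \tag{S.8}$$

**Step 3: Parameter errors.** We omit the index $t$. Put
$$\omega=\chi-gs,\qquad J=|g|(1+E)+V,$$
so that $|\chi|\le CJ$ and $|\chi|_\infty\le C\varepsilon J$. The undamped increments are $\Delta b^0=\eta_2\,\chi\cdot h^\sharp$ and $\Delta u^0=\eta_1\,\chi\circ D^\sharp$. By (S.3),
$$\|\Delta b-\Delta b^0\|_2+\|\Delta u-\Delta u^0\|_2\le C\varepsilon|\chi|. \tag{S.9}$$

Let $\bar D=p\,b_*\phi'(z)$, whose dual is $b_*\xi/p$. By (S.1) and (S.5),
$$\Delta b^0-(p_{t+1}-p_t)b_*=\eta_2\,g\,s\cdot(h^\sharp-\bar h^\sharp)+\eta_2\,\omega\cdot h^\sharp,$$
$$\Delta u^0-(q_{t+1}-q_t)\zeta=\eta_1\,g\,s\circ(D^\sharp-\bar D^\sharp)+\eta_1\,\omega\circ D^\sharp .$$
The first line has $L^2$ norm at most $C\varepsilon J$, by (S.6) and the weak bound in Lemma A.2. For the second line, (S.8) gives
$$\|D-\bar D\|_2\le C\sqrt n\,\|b-pb_*\|_2+C\|b_*\|_4\|u-z\|_4\le C(1+E).$$
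This difference need not be small, but it is multiplied by $|s|_\infty\le C\varepsilon$. The other bound in Lemma A.2 therefore gives $C\varepsilon J$ again. We conclude that
$$\|\Delta b-(p_{t+1}-p_t)b_*\|_2\le C\varepsilon J,\qquad E_{t+1}\le E_t+CJ. \tag{S.10}$$

**Step 4: Residual error.** Put
$$b'=b_{t+1}-\frac{p_{t+1}}{p_t}b_t,\qquad Q=\phi(u+\Delta u)-\phi(u)-\phi'(u)\circ\Delta u .$$
Then $|Q|\le C|\Delta u\circ\Delta u|$, and $\|b'\|_2\le C\varepsilon J$ by (S.1) and (S.10). We have the exact decomposition
$$\chi_t-\chi_{t+1}=\mathbb E[\Delta b\,h]+\frac{p_{t+1}}{p_t}\mathbb E[D\circ\Delta u]+\mathbb E[b'\phi'(u)\circ\Delta u]+\mathbb E[b_{t+1}Q].$$
We estimate the four expectations in Euclidean norm.

1. The first equals $\eta_2(I-T_{K_t})\chi=\eta_2\chi+O(\varepsilon|\chi|)$.
2. Duality gives $\mathbb E[D\circ\Delta u^0]=\eta_1\chi$. By (S.9), the second equals $\eta_1\chi+O(\varepsilon|\chi|)$.
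3. The third is at most $C\|b'\|_2\|\Delta u\|_2\le C\varepsilon J|\chi|$.
4. For the fourth, put $P=I-T_\Sigma$, whose rows and columns have norm at most one. Equations (S.7) and (S.8) give $\|\Delta u_i\|_4^2\le C\sum_jP_{ij}^2\chi_j^2$. By Cauchy–Schwarz,
$$\|\Delta u\circ\Delta u\|_2^2=\sum_i\|\Delta u_i\|_4^4\le C\sum_{i,j}P_{ij}^2\chi_j^4\le C|\chi|_\infty^2|\chi|^2 .$$
Since $\|b_{t+1}\|_2\le C$, the fourth is at most $C\varepsilon J|\chi|$.

Thus $\chi_{t+1}=\gamma_t\chi_t+O(\varepsilon|\chi_t|(1+J))$. Subtracting $g_{t+1}s=\gamma_tg_ts$ yields
$$V_{t+1}\le|\gamma_t|V_t+C|\chi_t|(1+J). \tag{S.11}$$

**Step 5: Closing the induction.** We have $J\le C\theta^tN_t$ and $|\chi_t|\le C\theta_0^t+\varepsilon V_t$. Equations (S.10) and (S.11) become
$$E_{t+1}\le E_t+C\theta^tN_t,\qquad V_{t+1}\le(|\gamma_t|+C\varepsilon B)V_t+C\theta_0^tN_t .$$
Take $n$ so large that $C\varepsilon B\le\theta-\theta_0$. Then $N_{t+1}\le(1+\kappa_t)N_t$, where
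$$\kappa_t=\frac{(|\gamma_t|-\theta_0)_+}{\theta}+C\Big(\frac{\theta_0}{\theta}\Big)^t+C\theta^t .$$
By Lemma A.1, this sequence is summable. It depends on neither $B$ nor $n$. Choose $B$ to be the bound on $N_1$ multiplied by $\prod_t(1+\kappa_t)$, and then choose $n_0(B)$. Induction gives $N_t\le B$ for all $t$.

### A.4 Completion of the proof of Theorem 4.1

Since $\varepsilon\sqrt R\le C$, the bounds on $V_t$ and $E_t$ give (a) and (b). By (S.5) and (S.6),
$$\|v\cdot h_t\|_2=(1+O(\varepsilon))\|v\cdot\bar h_t\|_2$$
for all $v$, which is the kernel bound in (c). The displacement bound follows from the bound on $E_t$.

For (d), note that $w_t-w=X\Sigma^{-1}(u_t-z)$, because all updates lie in the span of the inputs. By (S.2) and the bound on $E_t$,
$$[w_t-w]\le C\varepsilon .$$
Put $F=(f_t-p_tf_*)/\sqrt R$. For $|x|\le1$ and a unit vector $v$,
$$\begin{aligned}v\cdot\nabla F(x)={}&\mathbb E\big[b_t\phi'(w_t\cdot x)\,v\cdot(w_t-w)\big]+\mathbb E\big[(b_t-p_tb_*)\phi'(w_t\cdot x)\,v\cdot w\big]\\&+p_t\,\mathbb E\big[b_*\big(\phi'(w_t\cdot x)-\phi'(w\cdot x)\big)\,v\cdot w\big].\end{aligned}$$
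The three terms are bounded by $C\|b_t\|_2[w_t-w]$, by $C\|b_t-p_tb_*\|_2$, and by $C\|b_*\|_4\|v\cdot w\|_4[w_t-w]$. Each is $O(\varepsilon)$. Multiplying by $\sqrt R$ proves (d).

Finally, the increments (S.7) have $L^2$ norm $O(\theta^t)$. The parameters therefore converge in $L^2$, and all estimates pass to the limit. Lemma A.1 gives the values of $p_\infty$ and $q_\infty$. ∎

## B Proofs of the Remaining Statements

### B.1 Proof of Corollary 4.2

The Poincaré inequality on the unit sphere states that $\operatorname{Var}_xF\le\mathbb E_x|\nabla F|^2/(d-1)$. The function $f_t-p_tf_*$ is odd, so its mean is zero. Theorem 4.1(d) gives the first bound.

Put $\alpha=K^{-1}y$ and $\mu=\mathbb E\phi'(\nu)$. Then $|\alpha|=\Theta(\sqrt n)$, and so $|X\alpha|=\Theta(\sqrt n)$. Let $c_j$ be the orthonormal Hermite coefficients of $\phi$. On the sphere,
$$f_*(x)=\ell(x)+\sum_i\alpha_i\,k(x\cdot x_i),\qquad \ell(x)=\mu^2(X\alpha)\cdot x,\qquad k(r)=\sum_{j\ge3,\ j\text{ odd}}c_j^2r^j .$$
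Since $\sum_jjc_j^2=\mathbb E\phi'(\nu)^2$, we have $|k'(r)|\le Cr^2$. The gradient of the sum over $i$ is $X(\alpha\circ k'(X^\top x))$, whose mean square is at most $Cn/d^2$. The sum is odd, so $\mathbb E_x(f_*-\ell)^2\le Cn/d^3\le C/d$. As $\mathbb E_x\ell^2=\Theta(n/d)$, the second claim follows.

Both $f_t/p_t$ and $f_*$ are thus within $C/\sqrt d$ of $\ell$ in $L^2$. Put $\delta=n^{1/6}d^{-1/2}$. By Chebyshev's inequality, both are within $\delta$ of $\ell$ except with probability $Cn^{-1/3}$. For a unit vector $v$, the density of $\sqrt d\,v\cdot x$ is bounded by an absolute constant. Hence $\mathbb P_x(|\ell|\le\delta)\le Cn^{-1/3}$. Outside these events, both functions have the sign of $\ell$. ∎

### B.2 Proof of Proposition 4.3

With $\rho=0$ and the scaling of Appendix A, we have $b_1=\eta_2b_*$, $\chi_1=(1-\eta_2)s$ and $D_1^\sharp=b_*\xi/\eta_2$. Hence $u_2-z=\eta_1(1-\eta_2)\zeta/\eta_2$, which is the first claim.

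For the μP readout, $f_0=0$ and $G_0=\mathbb E[\phi'(z)\phi'(z)^\top]$. This matrix has a bounded diagonal, and $G_0\succeq cI$ by Lemma A.3. Therefore
$$\|u_1-z\|_2^2=\eta_1^2\sum_iy_i^2(G_0^{-1})_{ii}=\Theta(\eta_1^2n). \qquad ∎$$

### B.3 Proof of Proposition 4.4

Layer $l$ contributes the $i$-th diagonal entry of $\delta_l^\top\dot W_lh_{l-1}$ to $\dot f(x_i)$. By (4), this entry is $\chi_i$. Hence $\dot f(X)=L\chi$, and the initial value $\eta y$ gives $f(X)=\tau y$.

It follows that $\chi^\top=\frac{\dot\tau}{L\tau}W_LH$. With the orthogonal projection $\Pi=H(H^\top H)^{-1}H^\top$,
$$\dot W_L=\frac{\dot\tau}{L\tau}W_L\Pi,\qquad\text{so}\qquad \frac{d}{dt}\log|W_L|\le\frac1L\,\frac{d}{dt}\log\tau .$$
Initially, $M|W_L|^2=\eta^2R(0)$. Therefore
$$\tau^2R(t)=M|W_L\Pi|^2\le\eta^2(\tau/\eta)^{2/L}R(0),$$
which is the stated bound.

If $|\phi|\le1$, the diagonal entries of $H^\top H/M$ are at most one. Cauchy–Schwarz then gives $R(t)\ge\max_iy_i^2$. A solution defined for all $t$ would have $\tau\to1$, contradicting the bound. ∎

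### B.4 The infinite-width limit

Fix data and hyperparameters as in Theorem 4.1. When its Gram matrices are invertible, the finite network obeys (2) with expectations replaced by averages over its $M$ neurons.

The state of a neuron at step $t$ is a function of its initial weight and of the finite list $(K_k,G_k,\chi_k)_{k<t}$, with $G_0$ omitted. By Theorem 4.1, the Gram matrices in this list are invertible at infinite width. Near those values, the function is continuous in the list and bounded by a multiple of $1+|w|$.

The summands defining $K_t$, $G_t$, $\chi_t$ and $f_t(x)$ are therefore continuous in the list and dominated by a multiple of $1+|w|^2$. The uniform law of large numbers and induction on $t$ give their almost sure convergence as $M\to\infty$. ∎
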